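# Minimax Q-learning for H∞ control of linear discrete-time systems: a short proof for the inner loops and a counterexample to global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax Q-learning method of Li et al. (2022) learns an H∞ controller by policy iteration (PI) with online inner loops. Its main theorem makes two assertions under persistence of excitation (PE) and a bound on the learning rate: each policy improvement loop converges exponentially, and the resulting gains converge to the saddle solution from any stabilizing start. We prove the first assertion in full, under a weaker bound on the learning rate, from a single energy inequality. The second assertion is false, so the theorem cannot be proved as stated. We give a two-state game that meets every hypothesis at every iteration, and in which the method alternates forever between two stabilizing gains. We also prove a corrected version. If the game Riccati equation has a stabilizing solution with the usual definiteness properties, and the hypotheses hold at each iteration, then the gains converge to the saddle solution exactly when some iterate enters an explicit ball around it. The convergence is then quadratic.

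**Key words:** H∞ control; Zero-sum dynamic game; Minimax Q-learning; Policy iteration; Persistence of excitation

## 1 Introduction

Reinforcement learning makes it possible to design feedback controllers from measured trajectories. In H∞ control, the object to be learned is the saddle solution of a zero-sum game between the controller and the disturbance. For linear systems, this solution is determined by a game algebraic Riccati equation (GARE) (Başar and Bernhard, 1995). Al-Tamimi et al. (2007) solved the discrete-time GARE by Q-learning based on value iteration, and Kiumarsi et al. (2017) did so by off-policy PI.

With one player, PI converges from every stabilizing gain (Hewer, 1971). With two players updating simultaneously, the situation is different. For finite Markov games, van der Wal (1978) showed that simultaneous PI need not converge. For linear quadratic games, Wu and Luo (2013) and Luo et al. (2021) identified simultaneous PI with Newton's method and applied Kantorovich's theorem, which restricts the starting point. Zhang et al. (2020) showed that alternating updates can destroy stability. Recently, Lee (2026) analyzed a model-based single-loop gradient method, finding its exact local step-size threshold and examples of divergence.

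Li et al. (2022) proposed a model-free PI method that evaluates policies by recursive least squares (RLS) and improves them by normalized gradient descent–ascent. Their Theorem 2 states that, under PE and a condition on the learning rate:

(A) each improvement loop converges exponentially to the improved gain;

(B) the successive gains converge to the saddle gain, the initial gain being required only to be stabilizing.

Their proof of (A) treats the coupling between the players as a perturbation. It uses Kronecker products, uniform complete observability, output injection, variation of constants, and the Gronwall inequality. Assertion (B) is inferred from a Fréchet derivative calculation that identifies PI with Newton's method. We know of no other proof of this theorem. Our contributions are as follows:

1. We prove (A) in full with none of these tools. Both players are handled together by one energy inequality, which needs only a spectral radius condition. We show that the original learning-rate condition implies this one.

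2. We disprove (B) by an exact cycle of period two. The gains in the cycle are stabilizing, their value matrices are positive definite, and the PE and learning-rate conditions hold.

3. We replace (B) by quadratic convergence in an explicit ball, assuming a stabilizing GARE solution with the usual definiteness properties. The proof uses two algebraic identities. Entering the ball is also necessary for convergence, so the corrected statement covers every run for which (B) is true.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. Inequalities between symmetric matrices refer to the semidefinite order. A vector sequence $\xi_k$ is PE if there are $N\ge1$ and $\alpha>0$ with $\sum_{i=k}^{k+N-1}\xi_i\xi_i^{\mathrm T}\ge\alpha I$ for all $k$.

## 2 Problem statement

The plant and the stage cost are

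$$x_{k+1}=Ax_k+Gv_k,\qquad r(x,v)=x^{\mathrm T}Sx+v^{\mathrm T}R_\gamma v. \tag{1}$$

Here $x_k\in\mathbb R^n$, and $v_k$ stacks the control $u_k$ and the disturbance $w_k$. We have $G=[B\ \ D]\neq0$ and $R_\gamma=\operatorname{diag}(R,-\gamma^2I)$, with $S>0$ and $R>0$. A gain $K$ describes both players through $v=-Kx$. It is *stabilizing* if $A_K=A-GK$ satisfies $\rho(A_K)<1$.

For symmetric $P$, put $H=H(P)=R_\gamma+G^{\mathrm T}PG$. Let $J=\operatorname{diag}(I,-I)$, partitioned like $v$. The symmetric and skew-symmetric parts of $JH$ are

$$H_+=\begin{bmatrix}R+B^{\mathrm T}PB&0\\0&\gamma^2I-D^{\mathrm T}PD\end{bmatrix},\qquad Z=\begin{bmatrix}0&B^{\mathrm T}PD\\-D^{\mathrm T}PB&0\end{bmatrix}. \tag{2}$$

This change of sign is a familiar device for saddle point problems (Benzi et al., 2005). Define

$$h=h(P)=\lambda_{\min}(H_+)=\min_{|v|=1}v^{\mathrm T}JHv. \tag{3}$$

We call $P$ *regular* if $h>0$. By Eq. (3), $H$ is then invertible and $\|H^{-1}\|\le1/h$.

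A stabilizing gain $K$ has a value matrix $P_K$, the unique solution of

$$P_K=S+K^{\mathrm T}R_\gamma K+A_K^{\mathrm T}P_KA_K. \tag{4}$$

Its Q-function is $Q_K(x,v)=r(x,v)+(Ax+Gv)^{\mathrm T}P_K(Ax+Gv)$. If $P_K$ is regular, then

$$\nabla_vQ_K(x,v)=2H(P_K)(v+K^+x),\qquad K^+=H(P_K)^{-1}G^{\mathrm T}P_KA, \tag{5}$$

and $v=-K^+x$ is the unique saddle point of $Q_K(x,\cdot)$.

Statements about the saddle gain use the usual solvability assumption.

**Assumption 1** The GARE has a regular stabilizing solution $P^*$. Equivalently, there is a stabilizing gain $K^*$ such that $P^*=P_{K^*}$ is regular and $(K^*)^+=K^*$.

We write $A_*=A_{K^*}$, $H_*=H(P^*)$, and $h_*=h(P^*)$.

## 3 Offline policy iteration near the saddle solution

Offline PI is the recursion $K^{l+1}=(K^l)^+$. Let $Y$ solve $Y=I+A_*^{\mathrm T}YA_*$, and set

$$\eta=\|Y\|,\qquad C=\frac{4\eta^{3/2}\|G\|\,\|H_*\|}{h_*},\qquad \Omega=\Big\{K:\|K-K^*\|\le\frac1{2C}\Big\}.$$

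The next result is a direct form of the local convergence that Luo et al. (2021) obtained from Kantorovich's theorem. The identities in its proof are of the kind used for one player by Hewer (1971).

**Theorem 1** Under Assumption 1, every $K\in\Omega$ is stabilizing and satisfies

$$\|H(P_K)-H_*\|\le h_*/2,\qquad \|K^+-K^*\|\le C\|K-K^*\|^2.$$

In particular, $h(P_K)\ge h_*/2$ and $K^+\in\Omega$.

**Proof** Put $\delta=K-K^*$ and $d=\|G\|\|\delta\|$, so that $d\le h_*/(8\eta^{3/2}\|H_*\|)$. Note that $h_*\le\|H_*\|$, $\eta\ge1$, and $\|A_*\|^2\le\eta$. Since $A_K=A_*-G\delta$,

$$Y-A_K^{\mathrm T}YA_K\ge(1-2\eta^{3/2}d-\eta d^2)I\ge I/2.$$

Hence $K$ is stabilizing, and telescoping gives $\sum_{j\ge0}(A_K^j)^{\mathrm T}A_K^j\le2Y$.

Let $X=P_K-P^*$. Completing the square gives $S+K^{\mathrm T}R_\gamma K+A_K^{\mathrm T}P^*A_K=P^*+\delta^{\mathrm T}H_*\delta$. Subtracting this from Eq. (4) yields

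$$X=\delta^{\mathrm T}H_*\delta+A_K^{\mathrm T}XA_K. \tag{6}$$

Thus $\|X\|\le2\eta\|H_*\|\|\delta\|^2$, and

$$\|H(P_K)-H_*\|=\|G^{\mathrm T}XG\|\le2\eta\|H_*\|d^2\le h_*/2.$$

By Eq. (3), $h(P_K)\ge h_*/2$. Finally, $H_*K^*=G^{\mathrm T}P^*A$ gives

$$H(P_K)(K^+-K^*)=G^{\mathrm T}XA_*. \tag{7}$$

Therefore $\|K^+-K^*\|\le(2/h_*)\|G\|\|X\|\eta^{1/2}\le C\|\delta\|^2$. ∎

## 4 Online minimax Q-learning

### 4.1 The algorithm and its error equation

Fix the current gain $K$. Write $Q_K=W^{\mathrm T}\sigma$, where $\sigma(x,v)$ lists the quadratic monomials in $(x,v)$. Along any trajectory of system (1), Eq. (4) gives

$$r(x_k,v_k)+\bar\sigma_k^{\mathrm T}W=0,\qquad \bar\sigma_k=\sigma(x_{k+1},-Kx_{k+1})-\sigma(x_k,v_k). \tag{8}$$

The evaluation loop estimates $W$ by RLS, starting from a positive definite $\Gamma$:

$$\hat W_{k+1}=\hat W_k-\frac{\Gamma_k\bar\sigma_k\big(r(x_k,v_k)+\bar\sigma_k^{\mathrm T}\hat W_k\big)}{1+\bar\sigma_k^{\mathrm T}\Gamma_k\bar\sigma_k},\qquad \Gamma_{k+1}=\Gamma_k-\frac{\Gamma_k\bar\sigma_k\bar\sigma_k^{\mathrm T}\Gamma_k}{1+\bar\sigma_k^{\mathrm T}\Gamma_k\bar\sigma_k}. \tag{9}$$

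The improvement loop updates a trial gain $L_k$ with learning rate $\beta>0$:

$$L_{k+1}=L_k-\frac{\beta}{(1+|x_k|^2)^2}\,J\,\nabla_LQ_K(x_k,-Lx_k)\Big|_{L=L_k}. \tag{10}$$

These are Eqs. (26) and (29) of Li et al. (2022), whose gain variables are the blocks of $-L_k^{\mathrm T}$. As in their Algorithm 2 and its analysis, each loop is run to its limit.

**Algorithm 1** (Minimax Q-learning)

1. Choose a stabilizing gain $K^1$ and set $l=1$.
2. With $K=K^l$, run Eq. (9) to obtain $Q_K$.
3. Run Eq. (10) and let $K^{l+1}$ be its limit.
4. Increase $l$ by one and return to step 2.

Consider one improvement loop, starting at time $k_0$, with $H$, $H_+$, $Z$, and $h$ evaluated at $P_K$. Put

$$\bar x_k=\frac{x_k}{1+|x_k|^2},\qquad s=\sup_k|\bar x_k|^2\le\frac14,\qquad \phi_k=\frac{\bar x_k}{\sqrt s},\qquad T=I-2\beta sJH.$$

PE of $\bar x_k$ ensures that $s>0$. If $P_K$ is regular, Eq. (5) shows that the gradient in Eq. (10) is $2H(L_k-K^+)x_kx_k^{\mathrm T}$. The error $E_k=L_k-K^+$ therefore satisfies

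$$E_{k+1}=E_k-2\beta JHE_k\bar x_k\bar x_k^{\mathrm T}=E_k-(I-T)E_k\phi_k\phi_k^{\mathrm T}. \tag{11}$$

The learning-rate condition of Li et al. (2022), their inequality (34), is

$$0<\beta<\min\Big(-\frac{\lambda\ln\lambda}{c\,\theta},\ \frac1{2a_1},\ \frac1{2a_2}\Big). \tag{12}$$

Its constants are defined inside their proof and have the following meaning.

- $a_1$ and $a_2$ are $s$ times the norms of the two blocks of $H_+$.
- $c>0$ and $\lambda\in(0,1)$ are such that every solution of the decoupled recursion $E_{k+1}=E_k-2\beta H_+E_k\bar x_k\bar x_k^{\mathrm T}$ obeys $\|E_k\|_F\le c\lambda^{k-k_0}\|E_{k_0}\|_F$. They denote $c$ by both $r(k_0)$ and $\gamma(k_0)$.
- $\theta>0$ is such that $\beta\theta$ bounds the norm of the coupling map $E\mapsto2\beta ZE\bar x_k\bar x_k^{\mathrm T}$ for all $k$. This means that $\theta\ge2s\|Z\|$.

They measure the transition and coupling matrices in the Frobenius norm. That norm dominates the induced norm, so their constants are admissible here.

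### 4.2 Convergence analysis

The first lemma contains the whole dynamical argument. Summing an energy decrease over one excitation window is classical in adaptive estimation (Anderson and Johnson, 1982; Ioannou and Fidan, 2006). The point here is that it applies directly to the coupled, nonsymmetric recursion (11).

**Lemma 1** Let $\rho(T)<1$, and let $\phi_k$ be PE with $|\phi_k|\le1$. Then every solution of $E_{k+1}=E_k-(I-T)E_k\phi_k\phi_k^{\mathrm T}$ tends to zero exponentially, with constants depending only on $T$, $N$, and $\alpha$.

**Proof** We may assume that $q=\|T\|<1$. Otherwise, replace $E_k$ by $VE_k$ and $T$ by $VTV^{-1}$, where $V=\big(\sum_{j\ge0}(T^j)^{\mathrm T}T^j\big)^{1/2}$, and note that $|VTz|^2=|Vz|^2-|z|^2$ for all $z$.

Put $z_k=E_k\phi_k$. Expanding the square and using $|\phi_k|\le1$, we get

$$\begin{aligned}\|E_{k+1}\|_F^2-\|E_k\|_F^2&\le-2z_k^{\mathrm T}(I-T)z_k+|(I-T)z_k|^2\\&=|Tz_k|^2-|z_k|^2\le-(1-q^2)|z_k|^2.\end{aligned} \tag{13}$$

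In the sums below, the indices run from $k$ to $k+N-1$. Since $\|E_{j+1}-E_j\|\le2|z_j|$, each $i$ in this range satisfies

$$|E_k\phi_i|\le|z_i|+\|E_i-E_k\|\le2\sum_j|z_j|.$$

Now PE, the Cauchy–Schwarz inequality, and inequality (13) give

$$\alpha\|E_k\|_F^2\le\sum_i|E_k\phi_i|^2\le4N^2\sum_j|z_j|^2\le\frac{4N^2}{1-q^2}\big(\|E_k\|_F^2-\|E_{k+N}\|_F^2\big).$$

So $\|E_k\|_F^2$ never increases, and every $N$ steps multiply it by at most $1-\alpha(1-q^2)/(4N^2)$. ∎

The second lemma checks the hypothesis on $T$. Part (ii) is needed only to recover the original range of learning rates.

**Lemma 2** Either of the following conditions implies $h>0$ and $\|T\|<1$:

(i) $0<\beta<4h/\|H\|^2$;

(ii) inequality (12).

**Proof** (i) Clearly $h>0$. For a unit vector $v$, Eq. (3) and $s\le1/4$ give

$$|Tv|^2\le1-4\beta s\,(h-\beta s\|H\|^2)<1.$$

(ii) The last two bounds in inequality (12) say that $2\beta s\|H_+\|<1$. Hence $\lambda_0=\|I-2\beta sH_+\|=1-2\beta sh>0$.

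Let $v$ be an eigenvector of $H_+$ for $h$. The decoupled recursion has nonzero solutions $E_k=vb_k^{\mathrm T}$ with $b_{k+1}=(I-2\beta h\bar x_k\bar x_k^{\mathrm T})b_k$. These satisfy $|b_{k+1}|\ge\min(1,\lambda_0)|b_k|$. Thus $\min(1,\lambda_0)^j\le c\lambda^j$ for all $j\ge0$. This forces $c\ge1$ and $\lambda_0\le\lambda<1$, so $h>0$. Finally,

$$\|T\|\le\lambda_0+2\beta s\|Z\|\le\lambda+\beta\theta<\lambda-\lambda\ln\lambda\le1. \tag{14}$$

∎

We can now prove assertion (A) and the corrected form of assertion (B).

**Theorem 2** In Algorithm 1, let $\bar\sigma_k$ be PE in each evaluation loop and $\bar x_k$ be PE in each improvement loop.

(a) Let $K^l$ be stabilizing. Suppose that $\beta$ satisfies inequality (12) or, more generally, that $P_{K^l}$ is regular and $\rho(T)<1$. Then, from any initial estimates, $\hat W_k$ converges to $W$, and $L_k$ converges exponentially to $K^{l+1}=(K^l)^+$.

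(b) Let Assumption 1 hold, and let the hypotheses of (a) hold for every $l$. Then $K^l\to K^*$ if and only if $K^{l_0}\in\Omega$ for some $l_0$. In that case,

$$\|K^{l_0+j}-K^*\|\le C^{-1}2^{-2^j},\qquad j\ge0.$$

(c) Let Assumption 1 hold, $K^1\in\Omega$, and $0<\beta\le h_*/(2\|H_*\|^2)$. Then the hypotheses of (a) hold for every $l$, and $K^l\to K^*$.

**Proof** (a) For the evaluation loop we use the standard RLS identities. Eqs. (8) and (9) give

$$\Gamma_{k+1}^{-1}=\Gamma_k^{-1}+\bar\sigma_k\bar\sigma_k^{\mathrm T},\qquad \hat W_{k+1}-W=\Gamma_{k+1}\Gamma_k^{-1}(\hat W_k-W).$$

The first identity and PE imply $\Gamma_k\to0$. The second says that $\Gamma_k^{-1}(\hat W_k-W)$ is constant. Hence $\hat W_k\to W$. For the improvement loop, Lemma 2 shows that inequality (12) implies regularity and $\rho(T)<1$. Now apply Lemma 1 to Eq. (11).

(b) Necessity holds because $\Omega$ is a neighborhood of $K^*$. Conversely, (a) and Theorem 1 give $C\|K^{l+1}-K^*\|\le(C\|K^l-K^*\|)^2$ for $l\ge l_0$, and $C\|K^{l_0}-K^*\|\le1/2$.

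(c) If $K^l\in\Omega$, Theorem 1 shows that $K^l$ is stabilizing, $h\ge h_*/2$, and $\|H\|\le3\|H_*\|/2$. So Lemma 2(i) applies, and $K^{l+1}=(K^l)^+\in\Omega$. Induction and (b) finish the proof. ∎

Part (a) uses the stability of $K^l$ only to solve Eq. (4). It holds equally for any gain for which that equation has a unique solution.

Part (a) is strictly stronger than (A). Inequality (14) shows that inequality (12) can hold only if $\|B^{\mathrm T}P_KD\|<h$, that is, only for weakly coupled players. Lemma 2(i) allows coupling of any size.

The condition $\rho(T)<1$ in Lemma 1 is also sharp: if $\phi_k$ cycles through the coordinate vectors, then $E_{k+n}=TE_k$. In terms of the eigenvalues $\mu$ of $JH$, the condition reads $\beta s<\min_\mu\operatorname{Re}\mu/|\mu|^2$. Lee (2026) found the same threshold for a gradient step that uses the model instead of state samples.

## 5 Counterexample study

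We now show that the restriction on the iterates in Theorem 2(b) cannot be removed. Consider the game

$$A=\begin{bmatrix}0&1\\1/2&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\1\end{bmatrix},\quad S=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad R=2,\quad\gamma=2. \tag{15}$$

The matrix $A$ is stable, $(A,B)$ is controllable, and $(A,\sqrt S)$ is observable.

**Theorem 3** The game (15) satisfies Assumption 1 with $P^*>0$. There are a stabilizing $K^1$ and periodic behavior inputs such that, with $\beta=0.1$, the following hold at every iteration of Algorithm 1:

- $K^l$ is stabilizing, and $P_{K^l}$ is positive definite and regular;
- $\bar\sigma_k$ and $\bar x_k$ are PE;
- inequality (12) is satisfied.

Nevertheless, $K^{l+2}=K^l\neq K^{l+1}$ for all $l$.

**Proof** Here $G=I$. Consider the gains

$$K=\begin{bmatrix}0&1-t\\1/2-\tau&0\end{bmatrix},\qquad\text{for which}\quad A_K=\begin{bmatrix}0&t\\\tau&0\end{bmatrix}.$$

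Such a gain is stabilizing exactly when $|t\tau|<1$. In that case Eq. (4) gives $P_K=\operatorname{diag}(p_1,p_2)$, where

$$p_1=2-(1-2\tau)^2+\tau^2p_2,\qquad p_2=1+2(1-t)^2+t^2p_1. \tag{16}$$

Thus $H=\operatorname{diag}(2+p_1,\,p_2-4)$. If $P_K$ is regular, Eq. (5) gives $A_{K^+}=H^{-1}R_\gamma A$. So $K^+$ has the same form as $K$, with

$$t^+=\frac2{2+p_1},\qquad\tau^+=\frac2{4-p_2}. \tag{17}$$

*The saddle solution.* Eqs. (16) and (17) have the fixed point

$$t=\frac{\sqrt{57}-3}{12},\qquad\tau=3t,\qquad p_1=\frac{\sqrt{57}-1}2,\qquad p_2=\frac{21-\sqrt{57}}6.$$

Here $0<t\tau<1/2$, $p_1>0$, and $0<p_2<4$. Hence Assumption 1 holds with $P^*>0$.

*The cycle.* Substitution in Eqs. (16) and (17) verifies the following table.

| $(t,\tau)$ | $t\tau$ | $(p_1,p_2)$ | $H$ | $(t^+,\tau^+)$ |
|---|---|---|---|---|
| $(2/3,\ 1)$ | $2/3$ | $(4,\ 3)$ | $\operatorname{diag}(6,-1)$ | $(1/3,\ 2)$ |
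| $(1/3,\ 2)$ | $2/3$ | $(1,\ 2)$ | $\operatorname{diag}(3,-2)$ | $(2/3,\ 1)$ |

Both gains are stabilizing, and both value matrices are positive definite and regular. Take either gain as $K^1$.

*Excitation.* The input $v_k=x_{k+1}-Ax_k$ realizes any prescribed state sequence. Choose a periodic sequence in $\{0,e_1,e_2,e_1+e_2\}$ in which every ordered pair of these four vectors occurs as $(x_k,x_{k+1})$. Here $e_1,e_2$ are the coordinate vectors. Then $\bar x_k$ is PE and $s=1/4$.

Since $\bar\sigma_k$ is periodic, it is PE if its values span the whole space. Suppose that the coefficient vector of a quadratic form $f(x,v)$ is orthogonal to every $\bar\sigma_k$. Then the quadratic form

$$(x,x')\mapsto f(x,x'-Ax)-f(x',-Kx')$$

on $\mathbb R^4$ vanishes at each coordinate vector and at each sum of two distinct coordinate vectors. It is therefore zero. Iterating this identity, with $x'=Ax+v$, gives

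$$f(x,v)=f(A_K^jx',-KA_K^jx')\to0\qquad(j\to\infty).$$

So $f=0$, and $\bar\sigma_k$ is PE.

*Learning rate.* In both rows of the table, $a_1,a_2\le3/2$, so $\beta=0.1$ meets the last two bounds in inequality (12). Also $Z=0$, so the decoupled recursion is Eq. (11) itself, with $T=\operatorname{diag}(0.7,0.95)$ or $T=\operatorname{diag}(0.85,0.9)$. Lemma 1 supplies constants $c$ and $\lambda$ valid for all $l$. Since $Z=0$, every $\theta>0$ is admissible, and a small enough $\theta$ meets the first bound.

By Theorem 2(a), Algorithm 1 now follows the table and alternates between its two rows. ∎

This refutes (B), even if all iterates are assumed to be stabilizing and regular. It is a linear quadratic counterpart of the phenomenon found by van der Wal (1978). The gap in the original argument is the step from "PI is Newton's method" to "PI converges", which is not valid for arbitrary stabilizing initial gains.

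The same game shows that a stabilizing gain need not have a regular value matrix. For $K=0$, Eq. (16) gives $P_K=\operatorname{diag}(3,4)$. Then $Q_K$ is affine and nonconstant in $w$ whenever the first coordinate of $x$ is nonzero, so the improvement step has no saddle point.

## 6 Conclusions

The main theorem of Li et al. (2022) has a true part and a false part. Under PE, exponential convergence of the improvement loop follows from one energy inequality, for all learning rates that they allow and for a larger sharp range. Convergence of the outer iteration from every stabilizing gain fails already with two states. Under Assumption 1 and the hypotheses of Theorem 2(a) at each iteration, the outer iteration converges to $K^*$ precisely when it reaches $\Omega$, and it then converges quadratically. The ball $\Omega$ depends on the unknown model. Finding a test on measured data that certifies a safe initial gain is a natural next problem.
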